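\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newcommand{\F}{\mathbb{F}}\newcommand{\K}{\mathbb{K}}\newcommand{\W}{\bm{W}}
\newcommand{\ca}{\mathcal{A}}\newcommand{\cb}{\mathcal{B}}\newcommand{\cc}{\mathcal{C}}
\newcommand{\ce}{\mathcal{E}}\newcommand{\cg}{\mathcal{G}}\newcommand{\ch}{\mathcal{H}}
\newcommand{\cj}{\mathcal{J}}\newcommand{\cp}{\mathcal{P}}\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cs}{\mathcal{S}}\newcommand{\ct}{\mathcal{T}}\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}\newcommand{\cw}{\mathcal{W}}\newcommand{\cy}{\mathcal{Y}}
\DeclareMathOperator{\rk}{rank}\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\df}{def}

\title{The List-Decoding Capacity of $\F_{q^m}$-Linear Rank Metric Codes and the Threshold Rate of Random $\F_{q^m}$-Linear Sum-Rank Metric Codes}
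\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $q$ and consider codes with $\ell$ blocks of size $m\times\eta$, where $\eta\le m$ is large and $b=\eta/m$. At error fraction $\rho$, general and $\F_q$-linear codes have list-decoding capacity $(1-\rho)(1-b\rho)$. We prove that the capacity of $\F_{q^m}$-linear rank metric codes ($\ell=1$) is
\[
\max\{0,\min\{(1-\rho)(1-b\rho),\,1-2b\rho\}\},
\]
which is strictly smaller as soon as $\rho>(1-b)/b$. For every $\ell$, we determine the exact rate at which the list size of a random $\F_{q^m}$-linear sum-rank metric code passes from constant to exponential in $m$. This answers a question of Liu, Baumeister and Wachter-Zeh. Both results extend to codes linear over any subfield of growing degree. Finally, for $\ell=1$ and inside the range where the capacity is $1-2b\rho$, the list size near capacity is governed by the small subfields of $\F_{q^m}$. In particular, let $m$ be prime and let $k/n$ stay inside $(0,2n/m-1)$ with a fixed margin. Then a random $[n,k]$ code has bounded lists up to radius $m(n-k)/(2n)-O(1)$, while the list size of every $[n,k]$ code grows exponentially in the excess over $m(n-k)/(2n)$.
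\end{abstract}

\section{Introduction}
A code of length $n$ is \emph{$(\rho,L)$-list-decodable} if no ball of radius $\rho n$ contains more than $L$ codewords. The \emph{list-decoding capacity} of a class of codes is the supremum of the rates at which arbitrarily large codes of the class have this property with bounded $L$.

In the sum-rank metric \cite{NU10}, a word of $\F_{q^m}^n$ consists of $\ell$ blocks of length $\eta$. Each block is read as an $m\times\eta$ matrix over $\F_q$, and the ranks are added. The case $\ell=1$ is the rank metric. Gabidulin codes, linearized Reed--Solomon codes and most codes of rank-based cryptography are linear over the extension field $\F_{q^m}$. The known capacity theorems, however, concern general or $\F_q$-linear codes. We determine how much rate the stronger linearity costs.

\subsection{Related Works}
Put $b:=\eta/m$ and $\kappa_b(\rho):=\rho+b\rho-b\rho^2$.
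\begin{enumerate}
\item General and $\F_q$-linear codes. Ding \cite{Din15} showed that the capacity of rank metric codes is $1-\kappa_b(\rho)$. Guruswami and Resch \cite{GR18} obtained list size $O(1/\epsilon)$ for random $\F_q$-linear codes at gap $\epsilon$ from it. Liu, Baumeister and Wachter-Zeh \cite{LBW25} studied both questions in the sum-rank metric and found the same capacity. They asked whether random $\F_{q^m}$-linear codes have polynomial list size, noted that this is open even for $\ell=1$, and referred to \cite{Res20} for the suggestion that the answer is negative.
\item $\F_{q^m}$-linear codes. Wachter-Zeh \cite{Wac13} found exponential lists in Gabidulin codes beyond a Johnson-type radius. Raviv and Wachter-Zeh \cite{RW16} used subfields to find them just beyond half the minimum distance for certain parameters; see \cite{TZ20,SZ21} for related families. In the positive direction, random Gabidulin codes of rate $R$ are list-decodable up to $1-R-\epsilon$. This is due to Guo, Xing, Yuan and Zhang \cite{GXYZ24,GXYZ25} for large $q$, and to Yuan and Zhu \cite{YZ26} for every $q$ with $m=O(n/\epsilon^2)$. These results need $b\to0$ as $\epsilon\to0$, so they do not identify the best rate at a given ratio $b$.
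\end{enumerate}

\subsection{Contributions and Organization}
For $\eta\le m$ define
\[
\varphi_b(x):=\min\{1,\max\{\kappa_b(x),2bx\}\},\qquad
\Phi_{b,\ell}(\rho):=\max_{\substack{x_1,\ldots,x_\ell\in[0,1]\\ x_1+\cdots+x_\ell\le\rho\ell}}\ \frac1\ell\sum_{i=1}^{\ell}\varphi_b(x_i).
\]
For fixed $q$ and large $\eta$ we prove the following.
\begin{enumerate}
\item At any fixed gap above rate $1-\varphi_b(\rho)$, every $\F_{q^m}$-linear code has lists of size $q^{\Omega(m)}$ (Theorem \ref{th:all}).
\item Random $\F_{q^m}$-linear codes have threshold rate exactly $1-\Phi_{b,\ell}(\rho)$ (Theorem \ref{th:random}). Hence the capacity is $1-\varphi_b(\rho)$ if $\ell=1$, if $b\le1/2$, or if $b=1$ (Corollary \ref{cor:cap}).
\item Let $\ell=1$ and let $\rho$ stay inside $((1-b)/b,\,1/(2b))$ with a fixed margin. At gap $\epsilon$ from capacity, a random code has list size $O(q^u)$, where $u$ is the largest divisor of $m$ not exceeding $8/\epsilon$. A lower bound of the same form holds for divisors $u\ge2$ below a smaller multiple of $1/\epsilon$ (Theorem \ref{th:sharp}). For prime $m$ the list size is therefore bounded independently of $\epsilon$, and the best list-decoding radius is determined up to an additive constant (Corollary \ref{cor:prime}).
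\end{enumerate}

Section \ref{sec:pre} reduces the problem to counting affine subspaces with many points of low rank. Section \ref{sec:sys} introduces support systems, our tool for this count. The proofs for these two sections are in the Appendix. Section \ref{sec:main} contains the main results and Section \ref{sec:out} the remaining questions.

Several ingredients adapt known ideas. Lemma \ref{lem:random} consists of the argument of Zyablov and Pinsker \cite{ZP81} and the usual moment method for thresholds \cite{MRRSW20}. Linear systems attached to the supports of the errors also appear in \cite{GXYZ25}. Lemma \ref{lem:core} is a Harder--Narasimhan type argument. Lemma \ref{lem:rigid} computes ranks on F\o lner subspaces, as in the theory of amenable algebras \cite{Ele03}. Lemma \ref{lem:hull} uses Hamidoune's method of atoms, whose linear version is developed in \cite{BSZ18}.

\section{Preliminaries}\label{sec:pre}
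Throughout, $\eta\le m$, $n=\eta\ell$ and $\rho\in(0,1)$. We write $\F:=\F_{q^m}$ and $\K:=\F_{q^s}$, where $s$ divides $m$. Subspaces and $\dim$ refer to $\F$ unless stated otherwise, and $\dim_q$ is dimension over $\F_q$. The rate of $\cc\subseteq\F^n$ is $R=\log_q|\cc|/(mn)$. A \emph{random $\K$-linear code} is a uniformly random $\K$-subspace of the given size. The sum-rank weight $\wt$ is invariant under multiplication by $\F^*$.

A subspace of $\F^\eta$ is \emph{rational} if it has a basis in $\F_q^\eta$. Equivalently, it is stable under the coordinatewise map $x\mapsto x^q$. The \emph{support} $\supp(x)$ is the smallest rational subspace containing $x$, and its dimension is $\rk(x)$. By choosing a basis over $\F_q$, we identify a rational subspace $\cg$, or the quotient $\F^\eta/\cg$, with some $\F^N$. The image of $x$ in the quotient has support $(\supp(x)+\cg)/\cg$.

We use two standard estimates. The number of rational subspaces of dimension $g$ lies between $q^{g(\eta-g)}$ and $4q^{g(\eta-g)}$. The number of vectors of rank $r$ is within a factor $4$ of $q^{r(m+\eta-r)}$. Since $\kappa_b$ is increasing and concave on $[0,1]$, a ball $\cb$ of radius $\rho n$ satisfies
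\begin{equation}\label{eq:ball}
4^{-\ell}q^{\kappa_b(\rho)mn-2m\ell}\le|\cb|\le(4\eta+4)^\ell q^{\kappa_b(\rho)mn}.
\end{equation}

\begin{lemma}\label{lem:random}
Let $\cc$ be a random $\K$-linear code of rate $R>0$.
\begin{enumerate}
\item Any $d$ given $\K$-independent words all lie in $\cc$ with probability at most $q^{-d(1-R)mn}$.
\item A set $\cs$ of nonzero words is disjoint from $\cc$ with probability at most $2q^{(1-R)mn+s}/|\cs|$.
\item Let $R\le1-\kappa_b(\rho)-\xi$ with $\xi>0$, and put $D=\lceil2/\xi\rceil$. Except with probability $(4\eta+4)^{\ell(D+1)}q^{-mn}$, the codewords in each ball of radius $\rho n$ have $\K$-affine dimension less than $D$.
\end{enumerate}
\end{lemma}

\begin{de}[Spread Set]
A nonempty set $\cp\subseteq\F^d$, $d\ge1$, is \emph{$\delta$-spread} if every proper affine subspace contains at most $\delta|\cp|$ of its points.
\end{de}
For $d=1$ this means $|\cp|\ge1/\delta$. A subset of density at least $\nu$ in a $\delta$-spread set is $(\delta/\nu)$-spread.

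\begin{lemma}\label{lem:flat}
Let $\delta_1,\ldots,\delta_D\in(0,1]$, $L_0=1$ and $L_d=\lceil L_{d-1}/\delta_d\rceil$. Suppose that a ball of radius $\rho n$ contains more than $L_D$ words of a $\K$-linear code, and that they have $\K$-affine dimension at most $D$. Then for some $1\le d\le D$ there are $\K$-independent codewords $c_1,\ldots,c_d$, a word $e$, and a $\delta_d$-spread set $\cp\subseteq\F^d$ of size $L_d+1$ with
\[
\wt(e+p_1c_1+\cdots+p_dc_d)\le\rho n\qquad\text{for all }p\in\cp.
\]
\end{lemma}

\section{Support Systems and Their Properties}\label{sec:sys}
This section concerns a single block. We fix a real parameter $C\ge8$.

\begin{de}[Support System]
A \emph{support system} on $\cp\subseteq\F^d$ is a family $\W=(\cw_p)_{p\in\cp}$ of rational subspaces of $\F^\eta$. Its \emph{solution space} $\ch(\W)$ consists of the affine maps $f:\F^d\to\F^\eta$ with $f(p)\in\cw_p$ for all $p\in\cp$. We write $\W|_\cj$ for the restriction to $\cj\subseteq\cp$. For rational $\cg$ we put $\W/\cg:=((\cw_p+\cg)/\cg)_p$. The support system \emph{of} an affine map $f$ is $(\supp f(p))_p$.
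\end{de}

We say that a choice has \emph{cost} $t$ if, given the earlier choices, it has at most $q^t$ possible outcomes. Solution spaces have a cheap description. For each $p$, fix an information set of $\cw_p$, that is, a set of coordinates onto which $\cw_p$ projects bijectively. On $\cw_p$, every other coordinate $i$ is an $\F_q$-linear combination of these. We call the resulting linear equation on $f(p)$ the \emph{check} $(p,i)$. Once the information set and the pair $(p,i)$ are known, the check costs $\dim\cw_p$. The checks cut out $\ch(\W)$, and at most $(d+1)\eta$ independent ones suffice. Therefore the systems on $\cp$ with all $\dim\cw_p\le r$ have at most
\begin{equation}\label{eq:checks}
4^{|\cp|\eta}q^{(d+1)\eta r}
\end{equation}
different solution spaces. It remains to control $\dim\ch(\W)$. We will see that it is large only when the spaces $\cw_p$ nearly share a large subspace.

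\begin{de}[Defect and Core]
For a subspace $\ca\le\F^\eta$, let $\df_p(\ca):=\dim(\ca+\cw_p)-\dim\cw_p$, and let $\df(\ca)$ be its average over $p\in\cp$. The \emph{core} of $\W$ is the largest subspace maximizing $\dim\ca-2C\df(\ca)$. The system is \emph{reduced} if $\dim\ca\le2C\df(\ca)$ for all $\ca$.
\end{de}

\begin{lemma}\label{lem:core}
The core $\cg$ is well defined and rational, and $\W/\cg$ is reduced. Moreover $\df(\cg)\le\dim\cg/(2C)$, so at least half of the points satisfy $\df_p(\cg)\le\dim\cg/C$.
\end{lemma}

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
For $d\ge1$ and $\theta\in(0,1)$ there is $\delta=\delta(q,d,\theta)\in(0,1)$ such that every system $\W$ on a $\delta$-spread subset of $\F^d$ has the following properties.
\begin{enumerate}
\item The span $\Gamma$ of all values of all solutions satisfies $\df(\Gamma)\le\theta\eta$.
\item If $\W$ is reduced and $\ca$ is rational, the solutions with values in $\ca$ form a space of dimension at most $4Cd\theta\dim\ca$.
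\end{enumerate}
\end{lemma}

Put $\delta^*(d,\theta):=2^{-1/\theta}\delta(q,d,\theta)$. For a number $g$ we abbreviate $g':=(1-1/C)g$.

\begin{lemma}\label{lem:structure}
Let $\cp$ be $\delta^*(d,\theta)$-spread and let all $\dim\cw_p\le r$. There are a rational subspace $\cg$, of dimension $g$, and a nonempty $\cj\subseteq\cp$ such that all members of $(\W/\cg)|_\cj$ have dimension at most $r-g'$ and
\[
\dim\ch((\W/\cg)|_\cj)\le5Cd\theta\eta.
\]
The core of $\W$ has dimension at most $g+\theta\eta$.
\end{lemma}

\begin{lemma}[Counting Lemma]\label{lem:count}
Let $\cp$ be $\delta^*(d,\theta)$-spread and let $r=x\eta$ with $x\in[0,1]$. Consider the maps $f(p)=e+\sum_ip_ic_i$ into $\F^\eta$ with $\rk f(p)\le r$ on $\cp$. Choosing the tuple $(c_1,\ldots,c_d)$ of such a map has cost
\[
dm\eta\Big(\max\big\{(1+1/d)bx,\ \kappa_b(x)+4/C\big\}+5C\theta\Big)+6|\cp|\eta.
\]
\end{lemma}

The term $5C\theta$ pays for choosing $f$ in a solution space. Making it small forces $\cp$ to be large. The next notion will let us cancel this term when $d=1$.

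\begin{de}[Hull]
Let $\cp\subseteq\F$ and let $\ce$ be the dual space of $\ch(\W)$. Let $\cv_p\subseteq\ce$ be the $\F_q$-space of functionals $f\mapsto v\cdot f(p)$ with $v\in\F_q^\eta$. The \emph{hull} of $\W$ is the $\F_q$-space
\[
\cu(\W):=\{(\xi,\zeta)\in\ce^2:\xi+p\zeta\in\cv_p\text{ for all }p\in\cp\}.
\]
\end{de}
The hull depends only on $\cp$ and $\ch(\W)$, and $\dim_q\cv_p\le\dim\cw_p$. Call $\cp\subseteq\F$ \emph{$\Omega$-free} if, for all distinct $p_1,\ldots,p_4\in\cp$, the cross-ratio
\begin{equation}\label{eq:cross}
\mu=\frac{(p_3-p_2)(p_1-p_4)}{(p_1-p_2)(p_3-p_4)}
\end{equation}
has degree greater than $\Omega$ over $\F_q$.

\begin{lemma}[Hull Inequality]\label{lem:hull}
Let $\sigma\ge1$ be an integer and $\Omega\ge2\sigma+1$. Let $\cp\subseteq\F$ be $\Omega$-free and sufficiently large in terms of $q,C,\sigma$. Let $\W$ be reduced, and let $\bar r$ be the average of $\dim\cw_p$. Then $\beta:=2\bar r-\dim_q\cu(\W)$ is nonnegative, and
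\[
\dim\ch(\W)\le2\beta/\sigma+2\bar r/\Omega.
\]
\end{lemma}

\section{Main Results}\label{sec:main}
Our lower bounds beyond the volume bound come from one identity. Let $c=x+\omega y$ be a nonzero word of a $\K$-linear code, where $x,y\in\F^n$ and $\omega\in\K$. For $\lambda\in\K\setminus\{\omega\}$,
\begin{equation}\label{eq:dilate}
\frac{c}{\lambda-\omega}+y=\frac{x+\lambda y}{\lambda-\omega}.
\end{equation}
Thus the distinct codewords $c/(\lambda-\omega)$ lie at distance $\wt(x+\lambda y)$ from $-y$.

For $s\ge2$ write $\K=\F_q(\alpha)$, and let $\Lambda_a$ be the $\F_q$-span of $1,\alpha,\ldots,\alpha^{a-1}$. Fix a $\K$-basis of $\F$. Let $\cy_a\subseteq\F$ consist of the elements all of whose coordinates lie in $\Lambda_a$, so that $\dim_q\cy_a=am/s$ for $a\le s$. There are fewer than $q^s$ quotients of two elements of $\Lambda_{\lfloor s/2\rfloor}$. Fix $\omega\in\K$ which is not such a quotient. For $1\le a,t\le s/2$ we then have
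\begin{equation}\label{eq:prog}
\dim_q(\cy_a+\omega\cy_a)=2am/s,\qquad\omega\notin\Lambda_t,\qquad\cy_a+\lambda\cy_a\subseteq\cy_{a+t}\quad(\lambda\in\Lambda_t).
\end{equation}

\begin{theorem}[A Bound for All $\K$-Linear Codes]\label{th:all}
Let $\cc\subseteq\F^n$ be a $\K$-linear code of rate $R$.
\begin{enumerate}
\item If $1\le a,t\le s/2$ are integers and $2a/s>1-R$, then some ball of radius $\ell(a+t)m/s$ contains at least $q^t$ codewords.
\item If $\epsilon\in(0,1)$, $\eta\ge8/\epsilon$ and $R\ge1-\varphi_b(\rho)+\epsilon$, then some ball of radius $\rho n$ contains at least $q^{\lfloor\epsilon s/32\rfloor}$ codewords.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The $\F_q$-space $(\cy_a+\omega\cy_a)^n$ has dimension greater than $(1-R)mn$. It therefore contains a nonzero codeword $x+\omega y$ with $x,y\in\cy_a^n$. Apply \eqref{eq:dilate} and \eqref{eq:prog} to all $\lambda\in\Lambda_t$.

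2. If $\varphi_b(\rho)=\kappa_b(\rho)$, an average ball contains at least $q^{\epsilon mn/2}$ codewords by \eqref{eq:ball}. Otherwise $\varphi_b(\rho)=\min\{1,2b\rho\}$. We may assume $t:=\lfloor\epsilon s/32\rfloor\ge1$. The integer $a(x):=\lfloor s\min\{1/2,bx\}\rfloor-t$ satisfies
\begin{equation}\label{eq:a}
2a(x)/s\ge\min\{1,2bx\}-\epsilon/8,\qquad(a(x)+t)m/s\le x\eta.
\end{equation}
In particular $2a(\rho)/s>1-R\ge0$, and part 1 applies with $a=a(\rho)$.
\end{proof}

In a random code, some blocks can carry this construction while others carry ordinary errors of low rank. The next theorem shows that such mixtures determine the threshold.

\begin{theorem}[Threshold Rate of Random $\K$-Linear Sum-Rank Metric Codes]\label{th:random}
For every $q$ and $\epsilon\in(0,1)$ there are $L$ and $\eta_0$ with the following property. Let $m\ge\eta\ge\eta_0$, $\ell\ge1$, $s\mid m$ and $\rho\in(0,1)$. Let $\cc$ be a random $\K$-linear code of rate $R>0$. With probability at least $1-q^{-\epsilon mn/4}$:
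\begin{enumerate}
\item If $R\le1-\Phi_{b,\ell}(\rho)-\epsilon$, then $\cc$ is $(\rho,L)$-list-decodable.
\item If $R\ge1-\Phi_{b,\ell}(\rho)+\epsilon$, then some ball of radius $\rho n$ contains at least $q^{\lfloor\epsilon s/32\rfloor}$ codewords.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Phi=\Phi_{b,\ell}(\rho)$.

1. Put $C=32/\epsilon$, $\theta=\epsilon/(40C)$, $\nu=\epsilon/16$, $D=\lceil2/\epsilon\rceil$ and $\delta_d=\nu\delta^*(d,\theta)/2$. Let $L=L_D$ be given by Lemma \ref{lem:flat}. Since $\Phi\ge\kappa_b(\rho)$, Lemma \ref{lem:random}.3 applies with $\xi=\epsilon$. It remains to exclude the tuples $(c_1,\ldots,c_d)$ of Lemma \ref{lem:flat}, for each $d\le D$.

Consider such a tuple, together with $e$ and $\cp$. Let $x_i\eta$ be the average over $\cp$ of the rank of the $i$-th block of $e+\sum_jp_jc_j$. Then $\sum_ix_i\le\rho\ell$. Put $r_i=\min\{\eta,\lfloor(x_i+\nu)\eta\rfloor\}$, and let $\cp_i$ be the set of points at which the $i$-th block has rank at most $r_i$. By Markov's inequality, $\cp_i$ has density at least $\nu/2$ in $\cp$. It is therefore $\delta^*(d,\theta)$-spread. As $\varphi_b$ is nondecreasing and $2$-Lipschitz,
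\begin{equation}\label{eq:profile}
\sum_i\varphi_b(r_i/\eta)\le\ell(\Phi+\epsilon/8).
\end{equation}

Choosing $\cp$, the sets $\cp_i$, and integers $r_i$ subject to \eqref{eq:profile} costs $O_{q,\epsilon}(m\ell)$. By Lemma \ref{lem:count} and the trivial bound $dm\eta$, the $i$-th blocks of $c_1,\ldots,c_d$ then cost
\[
dm\eta\big(\varphi_b(r_i/\eta)+\epsilon/4\big)+6|\cp|\eta.
\]
The total is at most $dmn(\Phi+3\epsilon/8)+O_{q,\epsilon}(mn/\eta)$. By Lemma \ref{lem:random}.1, for large $\eta$ the code contains one of these tuples with probability at most $q^{-\epsilon mn/2}$. Summing over $d$ proves the claim.

2. We may assume $t:=\lfloor\epsilon s/32\rfloor\ge1$. Let $x_1,\ldots,x_\ell$ attain $\Phi$. If $\varphi_b(x_i)=\kappa_b(x_i)$, let $\cs_i\subseteq\F^\eta$ be the set of vectors of rank $\lfloor x_i\eta\rfloor$. Otherwise let $\cs_i=(\cy_{a(x_i)}+\omega\cy_{a(x_i)})^\eta$, read as $\{0\}$ if $a(x_i)\le0$. For large $\eta$, the count of vectors of given rank and \eqref{eq:a} give $|\cs_i|\ge q^{(\varphi_b(x_i)-\epsilon/8)m\eta}$ in both cases.

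By Lemma \ref{lem:random}.2, except with probability $4q^{s-7\epsilon mn/8}$ there is a nonzero codeword $c\in\prod_i\cs_i$. Write $c=x+\omega y$, taking $y=0$ on blocks of the first kind and $x,y\in\cy_{a(x_i)}^\eta$ on the others. By \eqref{eq:prog} and \eqref{eq:a}, $\wt(x+\lambda y)\le\sum_ix_i\eta\le\rho n$ for all $\lambda\in\Lambda_t$. Now apply \eqref{eq:dilate}.
\end{proof}

\begin{cor}[List-Decoding Capacity Theorem]\label{cor:cap}
Fix $q$ and $\rho$, and let $\eta\to\infty$ and $s\to\infty$ with $\eta/m\to b\in(0,1]$. If $\ell=1$, or $b\le1/2$, or $b=1$, then the list-decoding capacity of $\K$-linear codes is
\[
1-\varphi_b(\rho)=\max\{0,\min\{(1-\rho)(1-b\rho),\,1-2b\rho\}\},
\]
and random $\K$-linear codes achieve it. This applies in particular to $\K=\F_{q^m}$.
\end{cor}
\begin{proof}
We have $\Phi_{b,1}=\varphi_b$. For $b\le1/2$ we have $\varphi_b=\kappa_b$, and $\varphi_1(x)=\min\{1,2x\}$. Both are concave, so $\Phi_{b,\ell}=\varphi_b$ in these cases too. Since $\Phi_{b,\ell}$ is $2$-Lipschitz in $b$, Theorems \ref{th:all} and \ref{th:random} give the claim.
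\end{proof}

For square blocks the capacity is $\max\{0,1-2\rho\}$, the Singleton bound for unique decoding. For $1/2<b<1$ the function $\varphi_b$ is not concave, and the threshold of random codes depends on $\ell$. As $\ell\to\infty$, $\Phi_{b,\ell}$ tends to the concave envelope of $\varphi_b$. This envelope follows $\kappa_b$ up to $(1-\sqrt{2b-1})/(2b)$ and then follows the tangent line to the point $(1/(2b),1)$.

We now study the list size in the range where the capacity is $1-2b\rho$. From here on $\ell=1$ and $s=m$, so $n=\eta$. We fix $\gamma\in(0,1)$ and assume
\begin{equation}\label{eq:range}
\rho\ge(1-b)/b+\gamma,\qquad2b\rho\le1-\gamma.
\end{equation}
Then $m\le2n$ and $\gamma\le\rho\le1-\gamma$. Implied constants depend only on $q$ and $\gamma$. The point of the next lemma is that the size of $\cp$ does not depend on the accuracy of the count.

\begin{lemma}\label{lem:exact}
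There are constants $M,\Omega_0$, depending only on $q,\gamma$, such that the following holds under \eqref{eq:range}. Let $\cp\subseteq\F$ be $\Omega$-free with $|\cp|=M$ and $\Omega\ge\Omega_0$. Put $r=\rho n$. Then at most $q^{2rn+2mn/\Omega+O(n)}$ words $c$ admit a word $e$ with $\rk(e+pc)\le r$ for all $p\in\cp$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Put
\[
C=\frac{64}\gamma,\qquad\theta_2=\frac\gamma8,\qquad\theta_1=\frac{\gamma\theta_2}{1000},\qquad\theta=\frac{\gamma\theta_1}{40C},\qquad\sigma=\Big\lceil\frac{16}\gamma\Big\rceil,\qquad\Omega_0=2\sigma+1.
\]
Take $M\ge2/\delta^*(1,\theta)$ large enough for Lemma \ref{lem:hull}. For each $c$ to be counted, fix one map $f(p)=e+pc$ and let $\W$ be its support system. Choosing boundedly many dimensions, information sets, and subsets of $\cp$ or of $\cp\times\{1,\ldots,n\}$ costs $O(n)$. We omit these costs below.

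By \eqref{eq:range}, $n+r-m\ge\gamma n$. Hence, for $0\le z\le r$, the function $E_1$ of \eqref{eq:E} in the Appendix satisfies
\begin{equation}\label{eq:slack}
E_1(z)=2rn+z(m+4m/C-n-2r+z)\le2rn-\gamma nz/2.
\end{equation}

\emph{Case 1: Lemma \ref{lem:structure} gives a subspace of dimension at least $\theta_1n$.} By \eqref{eq:cost} and \eqref{eq:slack}, these words $c$ cost at most $2rn-\gamma\theta_1n^2/4+5C\theta mn\le2rn$.

\medskip
For all other words, the core $\cg$ of $\W$ has dimension $g\le2\theta_1n$. Put $N=n-g$ and $\cj=\{p:\df_p(\cg)\le g/C\}$. Let $\bar f$ be $f$ modulo $\cg$. By Lemma \ref{lem:core}, $|\cj|\ge M/2$ and the support system $\bar\W=\W/\cg$ of $\bar f$ is reduced. Its members have dimension at most $r$. Their dimension is at most $r-g'$ on $\cj$, and their average dimension $\bar r$ is also at most $r-g'$. By Lemma \ref{lem:rigid}.2, $h:=\dim\ch(\bar\W)\le4C\theta n$.

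We specify $c$ by choosing $\cg$, then $\ch(\bar\W)$, then $\bar f$, and finally $c$ in its class modulo $\cg$. Apart from the choice of $\ch(\bar\W)$, this costs
\begin{equation}\label{eq:rest}
g(n-g)+mh+gm.
\end{equation}

Put $n_0=\lceil r+\gamma n/4\rceil$, so that $N-n_0\ge\gamma n/2$. Choose a rational basis of $\F^n/\cg$ at random. With probability at least $1-Mq^{r-n_0}\ge1/2$, all members of $\bar\W$ project injectively to the first $n_0$ coordinates. For each $\cg$, some basis therefore has this property for at least half of the words with core $\cg$. We fix that basis and count only those words, losing a factor $2$.

For $n_0\le j\le N$, let $\W_j$ be the projection of $\bar\W$ to the first $j$ coordinates. Put $\ch_j=\ch(\W_j)$ and $\ch'=\ch(\W_{n_0}|_\cj)$.

\medskip
\emph{Case 2: $\dim\ch'>\theta_2n$.} Apply Lemma \ref{lem:structure} to $\W_{n_0}|_\cj$ with the bound $r$. It gives $\cg_1$, of dimension $g_1$, and $\cj_1$. From $\dim\ch'\le2g_1+5C\theta n$ we get $g_1\ge\theta_2n/4$. From $g_1'\le r$ we get $n_0-g_1\ge\gamma n/8$. The system $(\W_{n_0}/\cg_1)|_{\cj_1}$ thus has at least
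\[
2(n_0-g_1)-5C\theta n\ge\tfrac32(n_0-g_1)
\]
independent checks. Once $\cg_1$ is known, each costs at most $r-7g_1/8$. They pull back to independent equations valid on $\ch(\bar\W)$. Complete them by checks of $\bar\W$ to at most $2n$ independent equations defining $\ch(\bar\W)$. Including the choice of $\cg_1$, the cost of $\ch(\bar\W)$ is at most
\[
2rn+\big(1-\tfrac{21}{16}\big)g_1(n_0-g_1)\le2rn-\tfrac5{512}\gamma\theta_2n^2.
\]
Since \eqref{eq:rest} is at most $7\theta_1n^2$, the total is again at most $2rn$.

\medskip
\emph{Case 3: $\dim\ch'\le\theta_2n$.} For $j>n_0$, the projection $\ch_j\to\ch_{j-1}$ is injective, because an affine map on $\F$ is determined by two values. Call $j$ \emph{quiet} if this projection is bijective. As $\dim\ch_{n_0}\le\theta_2n$, at least $\gamma n/4$ indices are quiet.

Let $j$ be quiet. Each $F\in\ch_{j-1}$ has a unique extension in $\ch_j$. Its last coordinate is $p\mapsto\xi(F)+p\zeta(F)$ for two linear functionals $\xi,\zeta$. On each member of $\W_j$, the last coordinate is an $\F_q$-linear combination of the earlier ones. Hence $(\xi,\zeta)\in\cu(\W_{j-1})$. So $\ch_j$ is determined by $\ch_{j-1}$ and one element of its hull.

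Restriction along $\ch_N\to\ch_{j-1}$ maps $\cu(\W_{j-1})$ into $\cu(\bar\W)$. We claim that this map is injective. Suppose that $v\in\F_q^{j-1}$ and that $F\mapsto v\cdot F(p)$ vanishes on $\ch_N$. Then it vanishes at $\bar f$. So $v$ is orthogonal to the support of the truncation of $\bar f(p)$, which is the member of $\W_{j-1}$ at $p$. The functional therefore vanishes on $\ch_{j-1}$. Thus restriction is injective on each $\cv_p$, and using two points $p$ proves the claim. With $\beta$ as in Lemma \ref{lem:hull} for $\bar\W$, a quiet index consequently costs at most
\[
\dim_q\cu(\bar\W)=2\bar r-\beta\le2(r-g')-\beta.
\]

We now describe $\ch_{n_0},\ldots,\ch_N$ in turn, with information sets fixed inside the first $n_0$ coordinates. For $\ch_{n_0}$, take independent checks at points of $\cj$ defining $\ch'$, and then at most $\theta_2n$ further independent checks. For a quiet $j$, take an element of the hull. For any other $j$, take $2+\dim\ch_{j-1}-\dim\ch_j$ checks of the form $(p,j)$. There are at most $3\theta_2n$ checks of this last kind.

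The number of checks plus twice the number of quiet indices is $2N-h$. At most $4\theta_2n$ checks cost $r$, and the others cost $r-g'$. So $\ch(\bar\W)$ costs at most
\[
2N(r-g')+4\theta_2ng'-\beta\gamma n/4.
\]
Add \eqref{eq:rest} and use \eqref{eq:cost} and \eqref{eq:slack}. The total is at most
\[
E_1(g')+\gamma ng'/2+mh-\beta\gamma n/4\le2rn+mh-\beta\gamma n/4.
\]
Finally, Lemma \ref{lem:hull} gives $mh\le2m\beta/\sigma+2mn/\Omega\le\beta\gamma n/4+2mn/\Omega$.
\end{proof}

\begin{theorem}[List Size Near Capacity]\label{th:sharp}
For every $q$ and $\gamma\in(0,1)$ there is a constant $A\ge3$ with the following property. Assume \eqref{eq:range}, let $\epsilon\in(0,1)$, and let $\cc$ be a random $\F_{q^m}$-linear rank metric code of rate $R>0$. Each statement below holds with probability at least $1-q^{-\epsilon mn/A}$.
\begin{enumerate}
\item Let $u$ be the largest divisor of $m$ with $u\le8/\epsilon$, and put $L=Aq^u$. If $R\le1-2b\rho-\epsilon$ and $\epsilon n\ge AL$, then $\cc$ is $(\rho,L)$-list-decodable.
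\item Let $u$ be a divisor of $m$ with $2\le u\le\gamma^2/(2\epsilon)$. If $R\ge1-2b\rho-\epsilon$ and $\epsilon n\ge Au$, then some ball of radius $\rho n$ contains at least $q^u$ codewords.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Put $\xi=\gamma^2/2$ and $D=\lceil2/\xi\rceil$. By \eqref{eq:range}, both $b\rho$ and $2b\rho-\kappa_b(\rho)=b\rho(1+\rho-1/b)$ are at least $\xi$. Lemma \ref{lem:random}.3 therefore applies, with failure probability $q^{-mn+O(n)}$.

Put $\Omega=\max\{8/\epsilon,\Omega_0\}$. At most $Z:=2q^{u+\Omega_0}$ elements of $\F$ have degree at most $\Omega$. A cross-ratio is an injective function of each argument when the other three are fixed. Hence every set of at least $5M^3Z$ points of $\F$ contains an $\Omega$-free subset of size $M$, which can be chosen greedily.

Apply Lemma \ref{lem:flat} with $\delta_1=1/(5M^3Z)$ and $\delta_d=\delta^*(d,\theta)$ for $d\ge2$, where now $C=8/\xi$ and $\theta=\xi/(20C)$. Then $L_D=O(q^u)$. For $d\ge2$, Lemma \ref{lem:count} bounds the cost of $\cp$ and $(c_1,\ldots,c_d)$ by
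\[
dmn(2b\rho-\xi/4)+O(q^un).
\]
For $d=1$, we choose the $\Omega$-free subset and then apply Lemma \ref{lem:exact}. The cost of $c_1$ is at most $mn(2b\rho+\epsilon/4)+O(n)$. By Lemma \ref{lem:random}.1, the code contains one of these tuples with probability at most $q^{-3\epsilon mn/4+O(q^un)}$. The claim follows for large $A$.

2. Let $r$ be the largest multiple of $u$ not exceeding $\rho n$. Then $0<2r<m$. There are at least $q^{r(m-r)/u}$ subspaces $\cy\subseteq\F$ over $\F_{q^u}$ with $\dim_q\cy=r$. For each of them, choose $\omega\in\F$ which is not a quotient of two elements of $\cy$. Then $\omega\notin\F_{q^u}$, and $\cy+\omega\cy$ has dimension $2r/u\le n$ over $\F_{q^u}$. Each such sum contains at most $4q^{r^2/u}$ of the spaces $\cy$. We therefore obtain at least $q^{r(m-2r)/u}/4$ distinct sums.

Let $\cs$ be the set of words whose entries span one of these sums over $\F_{q^u}$. Each sum contributes at least $q^{2rn}/4$ words, and different sums contribute different words. Since $\rho(1-2b\rho)/u\ge\gamma^2/u\ge2\epsilon$,
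\[
|\cs|\ge q^{2rn+r(m-2r)/u}/16\ge q^{(1-R+\epsilon)mn-O(un)}.
\]
By Lemma \ref{lem:random}.2, with the required probability $\cc$ contains a nonzero word $x+\omega y$ with $x,y\in\cy^n$, for one of the pairs $(\cy,\omega)$. For $\lambda\in\F_{q^u}$ we have $x+\lambda y\in\cy^n$. Now apply \eqref{eq:dilate}.
\end{proof}

In this range the list size is thus at most $q^{O(1/\epsilon)}$, and it is $q^{\Theta(1/\epsilon)}$ when $m$ has a suitable divisor. For prime $m$ the dependence on $\epsilon$ disappears.

\begin{cor}[Prime Extension Degree]\label{cor:prime}
For every $q$ and $\gamma\in(0,1)$ there is a constant $B$ such that the following holds for all sufficiently large $n$. Let $m\ge n$ be prime, let $\gamma\le k/n\le2n/m-1-\gamma$, and put $\tau=m(n-k)/(2n)$.
\begin{enumerate}
\item With probability at least $1-q^{-m}$, a random $\F_{q^m}$-linear $[n,k]$ code has at most $B$ codewords in every rank metric ball of radius $\tau-B$.
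\item For each integer $1\le t\le m/2$, every $\F_{q^m}$-linear $[n,k]$ code has at least $q^t$ codewords in some rank metric ball of radius $\tau+t+1$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $A$ be the constant of Theorem \ref{th:sharp} for $\gamma/4$. Put $R=k/n$, $\epsilon=qA^2/n$ and $\rho=(1-R-\epsilon)/(2b)$. For large $n$, condition \eqref{eq:range} holds with $\gamma/4$. Since $8/\epsilon<m$, we have $u=1$. Also $\rho n\ge\tau-qA^2$. Theorem \ref{th:sharp}.1 gives part 1 with $B=qA^2$. Part 2 is Theorem \ref{th:all}.1 with $a=\lfloor\tau\rfloor+1$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:out}
For fixed $q$ and large blocks with $\eta\le m$, a random $\F_{q^m}$-linear sum-rank metric code has constant list size at any fixed gap below rate $1-\Phi_{b,\ell}(\rho)$, and list size $q^{\Omega(m)}$ at any fixed gap above it. So the answer to the question of \cite{LBW25} depends on the parameters. In the rank metric no $\F_{q^m}$-linear code does better, and the capacity of general codes is reached exactly when $\rho\le(1-b)/b$.

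Three questions remain. First, for $\ell>1$ and $1/2<b<1$ we only place the capacity of the best $\F_{q^m}$-linear codes between $1-\Phi_{b,\ell}(\rho)$ and $1-\varphi_b(\rho)$. Second, the proof of Theorem \ref{th:random} gives $L\le q^{\exp(\mathrm{poly}(1/\epsilon))}$, and we have improved this only in the setting of Theorem \ref{th:sharp}. Third, our results are combinatorial. We do not know whether Gabidulin codes, or any efficiently decodable codes, attain the capacity for every $b<1$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:random}]
1. The probability is $\prod_{i=0}^{d-1}(|\cc|-q^{si})/(q^{mn}-q^{si})\le q^{-d(1-R)mn}$.

2. The set $\cs$ meets at least $|\cs|/q^s$ one-dimensional $\K$-subspaces. Each lies in $\cc$ with probability $\pi=(|\cc|-1)/(q^{mn}-1)\ge q^{-(1-R)mn}/2$. Any two both do so with probability at most $\pi^2$. The number lying in $\cc$ thus has variance at most its mean, and Chebyshev's inequality applies.

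3. Otherwise there are $e_0,\ldots,e_D$ of weight at most $\rho n$ whose differences $e_i-e_0$, $i\ge1$, are $\K$-independent codewords. This has probability at most $|\cb|^{D+1}q^{-D(1-R)mn}$. Use \eqref{eq:ball} and $\kappa_b(\rho)-D\xi\le-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $d$ be minimal such that some $L_d+1$ codewords in the ball have $\K$-affine dimension at most $d$. Then $1\le d\le D$. By minimality their affine span has dimension exactly $d$, and each proper affine subspace of it contains at most $L_{d-1}\le\delta_dL_d$ of them. Choose affine coordinates on the span, and let $\cp\subseteq\K^d$ be the coordinates of these codewords. For points of $\K^d$, affine independence over $\K$ and over $\F$ coincide. So $\cp$ is $\delta_d$-spread. Take $e$ to be the origin of the coordinates minus the center of the ball.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
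Each function $\ca\mapsto\dim(\ca+\cw_p)$ is submodular. Thus $\psi(\ca)=\dim\ca-2C\df(\ca)$ satisfies $\psi(\ca+\ca')+\psi(\ca\cap\ca')\ge\psi(\ca)+\psi(\ca')$. A sum of maximizers is therefore a maximizer, and there is a unique largest one. The map $x\mapsto x^q$ preserves $\psi$, so this maximizer $\cg$ is rational. For $\ca\supseteq\cg$, the corresponding function of $\W/\cg$ takes the value $\psi(\ca)-\psi(\cg)\le0$ at $\ca/\cg$. Hence $\W/\cg$ is reduced. The last assertions follow from $\psi(\cg)\ge\psi(0)=0$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
We first show that ranks are nearly determined by relations of bounded degree.

\emph{Claim.} Let $\nu\in(0,1)$ and $\Delta=\lceil4N^2/\nu^2\rceil$. Suppose that $a,a'\in\F^N$ satisfy the same polynomial equations over $\F_q$ of degree at most $\Delta$. Then every matrix $X$ of polynomials over $\F_q$ of degree at most $1$ in $N$ variables satisfies $\rk_\F X(a')\le(1+\nu)\rk_\F X(a)$.

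Let $\ct_j(a)$ be the $\F_q$-span of the monomials in $a$ of degree at most $j$, and let $t_j$ be its dimension. We have $t_0=1$ and $t_\Delta\le(\Delta+1)^N\le4^{N\sqrt\Delta}\le(1+\nu)^\Delta$. So $t_{j+1}\le(1+\nu)t_j$ for some $j<\Delta$. If $X$ has size $k_1\times k_2$, then $X(a)$ induces an $\F_q$-linear map $\ct_j(a)^{k_2}\to\ct_{j+1}(a)^{k_1}$. Substituting $a'$ for $a$ gives a well-defined isomorphism $\ct_{j+1}(a)\to\ct_{j+1}(a')$, which identifies this map with the one for $a'$. Let $\varrho$ be their common rank. Restricting to a maximal independent set of columns of $X(a')$ gives $\varrho\ge t_j\rk_\F X(a')$. Projecting to a maximal independent set of rows of $X(a)$ gives $\varrho\le t_{j+1}\rk_\F X(a)$. This proves the claim.

1. Put $\nu=\theta/(2(d+1)(d+2))$. Let $B_p$ be a matrix over $\F_q$ with kernel $\cw_p$. Starting from $\cq=\emptyset$, add a point to $\cq$ as long as this lowers the dimension of $\ch_\cq:=\ch(\W|_\cq)$ by more than $\nu\eta$. At the end $|\cq|\le(d+1)/\nu$. Moreover, for each $p\in\cp$, the map $f\mapsto B_pf(p)$ has rank at most $\nu\eta$ on $\ch_\cq$.

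Let $a_p\in\F^N$, $N=d(|\cq|+1)$, list the coordinates of the points of $\cq$ and of $p$. Call $p,p'$ equivalent if $a_p,a_{p'}$ satisfy the same equations over $\F_q$ of degree at most $\Delta$. The number of classes is at most $q^{(\Delta+1)^{2N}}$. This is bounded by a number $Z$ depending only on $q,d,\theta$. Put $\delta=\theta/(2Z)$. The classes contained in proper affine subspaces then cover at most $\theta|\cp|/2$ points.

Let $p$ lie in any other class, and let $p'$ be equivalent to $p$. Consider the equations $B_zf(z)=0$ for $z\in\cq$, together with $B_pf(p')=0$, in the $(d+1)\eta$ coefficients of $f$. Their matrix has the form $X(a_{p'})$, where $X$ is as in the claim and does not depend on $p'$. Its rank exceeds that of $X(a_p)$ by at most $\nu(d+1)\eta$. Hence $f\mapsto B_pf(p')$ has rank at most $(d+2)\nu\eta$ on $\ch_\cq$.

The class contains $d+1$ affinely independent points $p'$, and every value of $f$ is a combination of its values there. Therefore
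\[
\df_p(\Gamma)=\dim B_p\Gamma\le(d+1)(d+2)\nu\eta=\theta\eta/2.
\]
The remaining points contribute at most $\theta\eta/2$ to the average.

2. Apply part 1 to the system $(\cw_p\cap\ca)_p$ in $\ca$. A subspace of $\ca$ has the same defect in both systems. Since $\W$ is reduced, the values of the solutions in question span a space of dimension at most $2C\theta\dim\ca$. The affine maps into that space have dimension at most $(d+1)\cdot2C\theta\dim\ca$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Start with $\cg_0=0$ and $\cj_0=\cp$. We maintain
\[
|\cj_i|\ge2^{-i}|\cp|,\qquad\dim\cg_i\ge i\theta\eta,\qquad\dim(\cw_p+\cg_i)\le r+\dim\cg_i/C\quad(p\in\cj_i).
\]
Let $\ca$ be the core of $(\W/\cg_i)|_{\cj_i}$. If $\dim\ca>\theta\eta$, let $\cg_{i+1}$ be its preimage in $\F^\eta$, and let $\cj_{i+1}$ be the set of points at which $\ca$ has defect at most $\dim\ca/C$. By Lemma \ref{lem:core} the three conditions persist.

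The process stops at some $i\le1/\theta$, with $\dim\ca\le\theta\eta$. Then $\cj_i$ is $\delta(q,d,\theta)$-spread. By Lemma \ref{lem:rigid}.2, the solutions modulo $\ca$ have dimension at most $4Cd\theta\eta$. The solutions with values in $\ca$ have dimension at most $(d+1)\theta\eta\le Cd\theta\eta$. So $(\cg_i,\cj_i)$ is as required. The core of $\W$ either has dimension at most $\theta\eta$ or equals $\cg_1\subseteq\cg_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Apply Lemma \ref{lem:structure} to the support system of $f$. Note that $0\le g'\le r$, because $\cj$ is nonempty. We make the following choices in turn.
\begin{enumerate}
\item Choose $g$, $\cj$ and $\cg$.
\item Choose the solution space of $(\W/\cg)|_\cj$, using \eqref{eq:checks} with $\eta-g$ and $r-g'$.
\item Choose $f$ modulo $\cg$ in this space, at cost $5Cd\theta m\eta$.
\item Choose each $c_i$ in its class modulo $\cg$, at total cost $dgm$.
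\end{enumerate}
The factors $4(\eta+1)\cdot2^{|\cp|}\cdot4^{|\cp|\eta}$ contribute at most $q^{6|\cp|\eta}$. Apart from them and from step 3, the cost is
\begin{equation}\label{eq:cost}
g(\eta-g)+(d+1)(\eta-g)(r-g')+dgm\le dE_d(g'),
\end{equation}
where
\begin{equation}\label{eq:E}
E_d(z):=(1+4/C)mz+z(\eta-z)/d+(1+1/d)(r-z)(\eta-z).
\end{equation}
Here we used $(g-g')(\eta+dm)\le4dmg'/C$. The quadratic $E_d$ has leading coefficient $1$, so its maximum on $[0,r]$ is at an endpoint. Finally, $E_d(0)=(1+1/d)bx\,m\eta$ and $E_d(r)\le(\kappa_b(x)+4/C)m\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hull}]
For any $\F$-space $\ce$ of finite dimension and any $\F_q$-subspace $\cu\subseteq\ce^2$, put
\[
\pi_p(x,y)=x+py,\qquad\partial(\cu)=\frac2{|\cp|}\sum_{p\in\cp}\dim_q\pi_p(\cu)-\dim_q\cu.
\]
Two different maps $\pi_p$ are jointly injective, so $\partial\ge0$. The function $\partial$ is submodular and invariant under $\F^*$. If $\ce_1\le\ce$ and $\bar\cu$ is the image of $\cu$ in $(\ce/\ce_1)^2$, then
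\begin{equation}\label{eq:super}
\partial(\cu)\ge\partial(\cu\cap\ce_1^2)+\partial(\bar\cu).
\end{equation}
For the hull, $0\le\partial(\cu(\W))\le\beta$. Put $t=2\sigma+1$ and $\theta=1/(52Ct\sigma)$. Assume $|\cp|\ge\max\{4q^{8\sigma},1/\delta(q,1,\theta)\}$. Codimensions below are over $\F_q$.

\medskip
\emph{Step 1: for every $\cu$ there is a cross-ratio $\mu$ of $\cp$ such that $\cu\cap\mu^{-1}\cu$ has codimension at most $6\partial(\cu)$ in $\cu$.}

Choose the four points $p_1,\ldots,p_4$ for which $\cu_i=\cu\cap\ker\pi_{p_i}$ are largest. For any splitting of the four indices into two pairs, the codimensions in $\cu$ of the two direct sums $\cu_i\oplus\cu_j$ add up to at most $2\partial(\cu)$.

Write $\cu_i=\{(-p_iy,y):y\in\cy_i\}$. For distinct $i,j,l$, decompose $(-p_iy,y)$ along $\ker\pi_{p_j}\oplus\ker\pi_{p_l}$. The first summand has second entry $y(p_i-p_l)/(p_j-p_l)$. This scalar therefore maps into $\cy_j$ a subspace of $\cy_i$ whose codimension is at most that of $\cu_j\oplus\cu_l$ in $\cu$.

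Compose the cases $(i,j,l)=(3,1,2)$ and $(1,3,4)$ in both orders. For $i=1,3$, the element $\mu$ of \eqref{eq:cross} then maps a subspace of $\cy_i$ of codimension at most $2\partial(\cu)$ into $\cy_i$. Since $\cu_1\oplus\cu_3$ has codimension at most $2\partial(\cu)$, Step 1 follows.

\medskip
\emph{Step 2: if $\cu\subseteq\F^2$ and $\dim_q\cu\ge t$, then $\partial'(\cu):=\partial(\cu)+\sigma\dim_q\cu/\Omega>\sigma$.}

Among the spaces of dimension at least $t$, choose a minimizer $\cu$ of $\partial'$ of least dimension. Suppose $\partial'(\cu)\le\sigma$. Then $\partial(\cu)\le\sigma$ and $\dim_q\cu\le\Omega$. Let $\cu'=\cu\cap\mu^{-1}\cu$ be as in Step 1. We have $\cu'\ne\cu$, since otherwise $\cu$ would be a nonzero $\F_q(\mu)$-space and would have dimension greater than $\Omega$.

By submodularity, $\partial'(\cu')+\partial'(\cu+\mu^{-1}\cu)\le2\partial'(\cu)$. If $\dim_q\cu'\ge t$, then $\cu'$ would be a smaller minimizer. Hence $\dim_q\cu\le t-1+6\sigma=8\sigma$. Each nonzero vector is killed by at most one $\pi_p$, so at least three quarters of the maps $\pi_p$ are injective on $\cu$. Thus $\partial(\cu)\ge\dim_q\cu/2>\sigma$, a contradiction.

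\medskip
\emph{Step 3: removing lines.}

Start with the dual $\ce$ of $\ch(\W)$ and with $\cu=\cu(\W)$. Suppose $\dim_q\cu>13t\,\partial(\cu)$. For some $p$, the space $\cu\cap\ker\pi_p$ has dimension at least $(\dim_q\cu-\partial(\cu))/2>6t\,\partial(\cu)$. By Step 1, $\bigcap_{i<t}\mu^{-i}\cu$ has codimension at most $6t\,\partial(\cu)$ in $\cu$. Hence there is $y\ne0$ with $\mu^i(-py,y)\in\cu$ for $0\le i<t$. These $t$ vectors are $\F_q$-independent, since $\mu$ has degree greater than $t$. So Step 2 applies to $\cu\cap(\F y)^2$. Replace $\ce$ by $\ce/\F y$ and $\cu$ by its image, and repeat.

Suppose that the process stops after $a$ steps, at $\bar\ce$ and $\bar\cu$. By \eqref{eq:super} and Step 2,
\[
a\sigma\le\beta+2\sigma\bar r/\Omega,\qquad\dim_q\bar\cu\le13t\beta.
\]
The space $\bar\ce$ is the dual of a subspace $\ch_1\le\ch(\W)$ with $\dim\ch_1=\dim\ch(\W)-a$. Let $\ca$ be the smallest rational subspace containing all values of the maps in $\ch_1$. Write such a map as $p\mapsto e+pc$. Each $v\in\F_q^\eta$ gives a pair of functionals $(v\cdot e,\,v\cdot c)$, which lies in $\bar\cu$. This pair is zero exactly when $v$ is orthogonal to $\ca$. Hence $\dim\ca\le13t\beta$.

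Lemma \ref{lem:rigid}.2 now gives $\dim\ch_1\le52Ct\theta\beta=\beta/\sigma$. Adding the bound on $a$ proves the lemma.
\end{proof}

\end{document}
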